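# How to Prove That Data Editing Avoids Model Collapse?

Claude

*Autonomous unpublished manuscript*

## Abstract

Model collapse is the growth of test error when models are repeatedly trained on their own outputs. Zhu et al. (2025) propose editing only part of the data in each round. Their main theorem gives two bounds for linear regression: the test error is at most twice its initial value, and a second bound holds when the edits decay geometrically. We give a short, self-contained analysis based on one telescoping identity. It proves the second bound as stated, even for overlapping edits. The first bound cannot be proved as stated, because it is false: two rounds of disjoint edits violate it in every dimension. The same identity proves it for disjoint edits with 5 in place of 2, and shows that no constant below $2e-1\approx4.44$ is possible. Both original bounds hold if the editing model is kept fixed.

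## 1. Introduction

Text written by generative models now enters the corpora on which their successors are trained. This feedback can degrade each generation relative to the last (Shumailov et al., 2024). It is therefore useful to know which ways of producing data keep the error bounded.

Existing theory follows two directions. The first quantifies the damage: in linear regression, regenerating every label makes the error grow linearly in the number of rounds (Dohmatob et al., 2024). The second looks for remedies. Gerstgrasser et al. (2024) bound the error when all past data are kept. Zhu et al. (2025) keep the dataset size fixed and resample only selected entries. Their proof expands the editing recursion, derives a closed form for the estimator by induction, and bounds the variance of that expression. This raises two questions. **(Q1)** Do the resulting bounds hold for the editing process itself? **(Q2)** Can the error be bounded without a closed form?

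For the first question, we find that one bound holds and the other needs a larger constant. For the second, we follow a single test direction backwards through the rounds and track its squared length.

**Contributions.**

- We show that the factor-two bound in Theorem 2 of Zhu et al. fails for their process, and we locate the faulty step (§3).
- We prove their second bound at full strength and their first with the constant 5. Each follows from one identity by completing a square (§4). We also give conditions under which the constant 2 is valid.

## 2. Background

**Notation and Preliminaries.** Let $T\ge d+2$, and let $X\in\mathbb R^{T\times d}$ have independent $\mathcal N(0,I_d)$ rows, so that $X$ has rank $d$ almost surely. Put
$$X^\dagger=(X^\top X)^{-1}X^\top,\qquad P=XX^\dagger,\qquad Q=I-P .$$
Then $P$ and $Q$ are the orthogonal projections onto the column space $\operatorname{col}X$ and its orthogonal complement. The noise vectors $E_1,E_2,\dots$ are independent $\mathcal N(0,\sigma^2I_T)$, with $\sigma>0$. We write $|\cdot|$ for the Euclidean norm.

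**Iterative Data Editing Process.** The *masks* $M_1,\dots,M_n$ are diagonal $T\times T$ matrices with entries in $\{0,1\}$. The labels and estimators are
$$
\tilde Y_1=Xw^*+E_1,\qquad \hat w_i=X^\dagger\tilde Y_i,\qquad
\tilde Y_{i+1}=M_i(X\hat w_i+E_{i+1})+(I-M_i)\tilde Y_i. \tag{1}
$$
The masks may be random and may depend on $X$, but $(X,M_1,\dots,M_n)$ is independent of the noise. Zhu et al. use this independence implicitly when they average over the noise. The masks are *disjoint* if $M_iM_j=0$ for $i\ne j$. Their theorem does not state disjointness, but their Appendix A.1 assumes it.

**Test Error.** Write
$$E_{test}(w)=\mathbb E|w-w^*|^2,\qquad R_0=\frac{\sigma^2d}{T-d-1}.$$
Theorem 2 of Zhu et al. asserts that
$$E_{test}(\hat w_{n+1})\le 2R_0. \tag{A}$$
It further asserts that, under the *decay condition* $\|M_i\|=\eta\|M_{i-1}\|$ with $\eta\in(0,1)$,
$$E_{test}(\hat w_{n+1})\le R_0+\sigma^2\sqrt{\mathbb E\operatorname{tr}\big((X^\top X)^{-2}\big)}\;\frac{\sqrt{\mathbb E\operatorname{tr}M_1}}{1-\eta}. \tag{B}$$
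They do not specify the norm. We take the Frobenius norm $\|M_i\|=\sqrt{\operatorname{tr}M_i}$, which is the one their geometric summation requires. In the operator norm, the decay condition forces all masks to vanish when $n\geq2$. We use the convention $\infty\cdot0=0$.

## 3. Error Accumulation under Editing

### 3.1 Editing Every Label Once

*Setup.* We consider two deterministic schedules of disjoint masks. The *two-round schedule* edits the first $T-1$ labels and then the last one. It satisfies the decay condition with $\eta=(T-1)^{-1/2}$. The *sequential schedule* edits label $i$ in round $i$, for $i=1,\dots,T$. Both findings below are proved in Appendix A.4.

**Finding I: Bound (A) fails in every dimension.** For all $d\geq1$ and $T\ge d+2$, the two-round schedule gives $E_{test}(\hat w_3)>2R_0$. For $d=1$ and $T=3$, the exact value is $\frac{106}{45}R_0$.

**Finding II: No constant below $2e-1$ can replace 2.** For $d=1$, the sequential schedule gives
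$$E_{test}(\hat w_{T+1})\ge\Big(2e-1-\frac{31}{T+2}\Big)R_0 .$$

### 3.2 Why Does the Factor Two Fail?

Let $Z_i=\tilde Y_i-Xw^*$ be the label error. Then $\hat w_i-w^*=X^\dagger Z_i$, and (1) becomes
$$Z_1=E_1,\qquad Z_{i+1}=Z_i-M_iQZ_i+M_iE_{i+1}. \tag{2}$$
Theorem 1 of Zhu et al. identifies $\hat w_{n+1}$ with
$$\bar w_{n+1}=w^*+X^\dagger\Big(E_1+\sum_{i=1}^nM_iE_{i+1}\Big). \tag{3}$$
This is what (2) gives when the term $M_iQZ_i$ is dropped. The loss first occurs in their computation of $\hat w_2$, where $M_1PE_1$ is replaced by $M_1E_1$. In fact $\hat w_2-\bar w_2=-X^\dagger M_1QE_1$, which is nonzero in general.

The effect can be checked by hand on the fixed design $X=(1,1)^\top$. Let the initial label errors be $\epsilon_1,\epsilon_2$. Edit the first label and then the second, with fresh noises $\xi_1,\xi_2$. The final estimation error is
$$\tfrac38\epsilon_1+\tfrac58\epsilon_2+\tfrac34\xi_1+\tfrac12\xi_2 .$$
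Its variance is $43/16$ times the initial variance $\sigma^2/2$. The noise $\xi_1$ enters through its own label and again through the model that rewrites the second label. Formula (3) misses this feedback.

## 4. Theoretical Analysis

### 4.1 Method

Each coordinate of $\hat w_{n+1}-w^*$ has the form $\langle a,Z_{n+1}\rangle$ with $a\in\operatorname{col}X$. We therefore fix such a vector $a$ and apply the transpose of (2) to it:
$$c_{n+1}=a,\qquad b_i=M_ic_{i+1},\qquad c_i=c_{i+1}-Qb_i\qquad(i=n,\dots,1). \tag{4}$$
The vector $b_i$ is the weight placed on the noise introduced in round $i$. The upper bounds do not require solving for it.

### 4.2 Test Error Under Data Editing

We first state the variance identity and then the bounds that follow from it. The proofs are in Appendix A.

**Theorem 1.** *For arbitrary masks and every $a\in\operatorname{col}X$,*
$$\mathbb E\big[\langle a,Z_{n+1}\rangle^2\mid X,M_1,\dots,M_n\big]=\sigma^2\big(|a|^2+\Delta(a)\big),$$
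*where*
$$\Delta(a)=\sum_{i=1}^n\big(2\langle a,b_i\rangle-|Pb_i|^2\big)\;\ge\;\sum_{i=1}^n|b_i|^2. \tag{5}$$

**Theorem 2.** *The process (1) has the following properties for every $n\ge1$.*

1. *Under the decay condition, (B) holds, whether or not the masks are disjoint.*
2. *If no label is edited more than $K$ times, then $E_{test}(\hat w_{n+1})\le(1+4K)R_0$. In particular, disjoint masks give*
$$E_{test}(\hat w_{n+1})\le\frac{5\sigma^2d}{T-d-1}.$$

The qualitative conclusion of Zhu et al. therefore stands: disjoint or decaying edits keep the error bounded uniformly in $n$. Their constant 2 is also correct in the following cases.

**Corollary 3.** *Bound (A) holds in each case below, and so does (B) under the decay condition.*

1. *The process is (1), and $n=1$.*
2. *The process is (1), the masks are independent of $X$, and $\sum_i\mathbb E\operatorname{tr}M_i\le T/4$.*
3. *The masks are arbitrary and the editor is fixed, meaning that $X\hat w_i$ is replaced by $X\hat w_1$ in the label update of (1).*
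4. *The masks are disjoint, and the estimator is $\bar w_{n+1}$ from (3).*

Case 3 corresponds to the caption of Figure 1 in Zhu et al., where the initial model does the editing. Case 4 is the estimator that their proof of Theorem 2 actually treats.

## 5. Conclusion

We asked whether the published bounds hold for data editing, and whether they need a closed form for the estimator. The decay bound holds as stated. The uniform bound holds for disjoint masks once its constant is corrected. Both follow from identity (5), with no closed form. The best uniform constant lies between $2e-1$ and $5$, and we do not determine it. Masks chosen from the observed labels lie outside both this analysis and that of Zhu et al.

## A. Proof

### A.1 Proof of Theorem 1

Condition on $X$ and the masks, so that all $b_i$ and $c_i$ are deterministic. By (2) and (4),
$$\langle c_{i+1},Z_{i+1}\rangle=\langle c_i,Z_i\rangle+\langle b_i,E_{i+1}\rangle .$$
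Hence $\langle a,Z_{n+1}\rangle=\langle c_1,E_1\rangle+\sum_i\langle b_i,E_{i+1}\rangle$. Since the noises are independent, the second moment is $\sigma^2(|a|^2+\Delta(a))$ with
$$\Delta(a)=|c_1|^2-|a|^2+\sum_i|b_i|^2 .$$
Because $PQ=0$, we have $Pc_i=a$ for every $i$. In particular $|c_1|\ge|a|$, which gives the inequality in (5). It also follows that
$$\langle c_{i+1},Qb_i\rangle=\langle c_{i+1}-a,b_i\rangle=|b_i|^2-\langle a,b_i\rangle .$$
Expanding $|c_i|^2=|c_{i+1}-Qb_i|^2$ now yields
$$|c_i|^2-|c_{i+1}|^2+|b_i|^2=2\langle a,b_i\rangle+|Qb_i|^2-|b_i|^2=2\langle a,b_i\rangle-|Pb_i|^2 .$$
Summing over $i$ gives the equality in (5). ∎

### A.2 Proof of Theorem 2

Let $a_1,\dots,a_d\in\operatorname{col}X$ be the rows of $X^\dagger$. Since $X^\dagger X=I$, the vector $a_k$ has inner product 1 with column $k$ of $X$ and is orthogonal to the other columns. So $|a_k|^{-2}$ is the squared distance from column $k$ to the span of the others. This squared distance has law $\chi^2_{T-d+1}$, whose reciprocal has mean $1/(T-d-1)$. Thus $\sigma^2\,\mathbb E\sum_k|a_k|^2=R_0$, and Theorem 1 gives
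$$E_{test}(\hat w_{n+1})=R_0+\sigma^2\,\mathbb E\sum_k\Delta(a_k). \tag{6}$$

**Part 1.** Let $\Pi_i$ be the orthogonal projection onto the range of $PM_i$. This range contains $Pb_i$ and has dimension at most $\operatorname{tr}M_i$. We have $\langle a,b_i\rangle=\langle a,Pb_i\rangle=\langle\Pi_ia,Pb_i\rangle$, so completing the square in (5) gives
$$\Delta(a)\le\sum_i|\Pi_ia|^2. \tag{7}$$
Put $H=\sum_ka_ka_k^\top=X(X^\top X)^{-2}X^\top$, so that $\operatorname{tr}(H^2)=\operatorname{tr}((X^\top X)^{-2})$. By Cauchy–Schwarz,
$$\mathbb E\sum_k|\Pi_ia_k|^2=\mathbb E\operatorname{tr}(H\Pi_i)\le\sqrt{\mathbb E\operatorname{tr}\big((X^\top X)^{-2}\big)}\,\sqrt{\mathbb E\operatorname{tr}M_i}. \tag{8}$$
Under the decay condition, $\sqrt{\mathbb E\operatorname{tr}M_i}=\eta^{i-1}\sqrt{\mathbb E\operatorname{tr}M_1}$. Summing (8) over $i$ and using (6) and (7) proves (B).

**Part 2.** Since $b_i=M_ib_i$, the two parts of (5) give
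$$\Delta(a)\le\sum_i2\langle M_ia,b_i\rangle\le\sum_i\Big(2|M_ia|^2+\tfrac12|b_i|^2\Big)\le2\sum_i|M_ia|^2+\tfrac12\Delta(a).$$
Therefore
$$\Delta(a)\le4\sum_i|M_ia|^2. \tag{9}$$
If no label is edited more than $K$ times, the right side is at most $4K|a|^2$. Substituting into (6) finishes the proof. ∎

### A.3 Proof of Corollary 3

In Cases 1 and 2, bound (B) is part of Theorem 2, so only (A) remains.

**Case 1.** For $n=1$, (7) gives $\Delta(a)\le|a|^2$. Now apply (6).

**Case 2.** The rows of $X$ are exchangeable, so every diagonal entry of $\sigma^2\mathbb EH$ equals $R_0/T$. By (6), (9) and independence,
$$E_{test}(\hat w_{n+1})\le R_0+4\sigma^2\sum_i\mathbb E\operatorname{tr}(HM_i)=\Big(1+\frac4T\sum_i\mathbb E\operatorname{tr}M_i\Big)R_0\le2R_0 .$$

**Case 3.** Let $M$ be the mask of all labels that are ever edited. Then
$$\tilde Y_{n+1}=M(X\hat w_1+E')+(I-M)\tilde Y_1 .$$
Here each coordinate of $E'$ is the noise from the last edit of that label, or the corresponding coordinate of $E_2$ if the label is never edited. Given $X$ and the masks, $E'$ is $\mathcal N(0,\sigma^2I)$ and independent of $E_1$. This is one round of (1) with mask $M$, so Case 1 gives (A). Bound (B) follows from (6)–(8) and $\sqrt{\mathbb E\operatorname{tr}M}\le\sum_i\sqrt{\mathbb E\operatorname{tr}M_i}$.

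**Case 4.** Independence of the noises gives
$$E_{test}(\bar w_{n+1})=R_0+\sigma^2\sum_i\mathbb E\operatorname{tr}(HM_i).$$
Since $H\succeq0$ and $\sum_iM_i\preceq I$, this is at most $2R_0$. Applying (8) with $M_i$ in place of $\Pi_i$ gives (B). ∎

### A.4 Proof of Findings I and II

**Finding I.** Here $M_2=e_Te_T^\top$ and $M_1=I-M_2$, where $e_T$ is the last standard basis vector. Put $A=PM_2P$. From (4), $b_2=M_2a$ and $b_1=M_1(a+Aa)$, so
$$Pb_2=Aa,\qquad Pb_1=(I-A)(I+A)a=a-A^2a .$$
Substituting into (5) gives
$$\Delta(a)=|a|^2+\langle a,f(A)a\rangle,\qquad f(p)=2p-p^2-p^4=p(1-p)(2+p+p^2).$$
The matrix $A$ has rank at most one and trace $p=|Pe_T|^2$. Almost surely $p>0$, because the last row of $X$ is nonzero. Almost surely $p<1$, because the other rows have rank $d$ and hence $e_T\notin\operatorname{col}X$.

Thus $f(A)$ is positive semidefinite and nonzero on $\operatorname{col}X$. The vectors $a_k$ span that space, so $\sum_k\Delta(a_k)>\sum_k|a_k|^2$ almost surely. By (6), $E_{test}(\hat w_3)>2R_0$.

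Now let $d=1$. The direction $u=X/|X|$ is uniform on the sphere and independent of $|X|$. Since $a_1=u/|X|$ and $\Delta$ is quadratic, (6) becomes
$$E_{test}(\hat w_{n+1})=\big(1+\mathbb E\Delta(u)\big)R_0. \tag{10}$$
For $T=3$, the coordinate $u_3$ is uniform on $[-1,1]$ and $p=u_3^2$. The factor in (10) is then $2+\frac23-\frac15-\frac19=\frac{106}{45}$. ∎

**Finding II.** Take $a=u$, and put $p_i=u_i^2$ and $s_i=\sum_{j>i}b_j$. Then $c_{i+1}=u-s_i+Ps_i$. Disjointness gives $M_is_i=0$, so
$$b_i=g_iM_iu,\qquad\text{where } g_i=1+\langle u,s_i\rangle .$$
It follows that $g_{i-1}=(1+p_i)g_i$ and $g_T=1$. Since $\sum_ip_i=1$, we get $g_i=\prod_{j>i}(1+p_j)\le e$.

Let $r=\sum_ip_i^2$. The inequality $\log(1+p)\ge p-p^2/2$ gives $g_0\ge e^{1-r/2}\ge e-er/2$. By (5),
$$\Delta(u)=2(g_0-1)-\sum_ip_i^2g_i^2\ge2e-2-(e+e^2)r .$$
On the unit sphere $\mathbb Er=3/(T+2)$, and $3(e+e^2)<31$. The claim follows from (10). ∎

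## B. More Related Work

The closest work is Zhu et al. (2025). The editing model, the form of (B), and the use of Cauchy–Schwarz followed by a geometric sum are theirs. Case 4 of Corollary 3 is essentially their variance calculation, with the $T\times T$ matrix $H$ inside the masked traces where they write the $d\times d$ matrix $(X^\top X)^{-1}$. We know of no other proof or correction of their theorem. The regression framework comes from Dohmatob et al. (2024) and Gerstgrasser et al. (2024), and the $\chi^2$ computation of $R_0$ is classical.

Other remedies concern different processes. He et al. (2025) and Garg et al. (2025) study how to weight real against synthetic data. Turgeman and Tirer (2026) prove, among other results, a factor-two bound for Gaussian mean estimation when data accumulate.

With a constant mask and no fresh noise, (1) is the missing-value iteration of Healy and Westmacott (1956). With fresh noise, it is an instance of stochastic EM (Celeux and Diebolt, 1985). Passing to the transposed recursion is a standard device. Telescoping squared norms along successive corrections is familiar from the analysis of projection methods (Xu and Zikatanov, 2002). Our proofs use these ideas but do not rely on any result from these works.
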